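\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\xs}{\bm{x}_\star}
\newcommand{\Xs}{\mathsf{X}_\star}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\va}{\bm{a}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vf}{\bm{f}}
\newcommand{\vp}{\bm{p}}
\newcommand{\vq}{\bm{q}}
\newcommand{\vr}{\bm{r}}
\newcommand{\vs}{\bm{s}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vg}{\bm{\zeta}}
\newcommand{\mO}{\bm{O}}
\newcommand{\mP}{\bm{P}}
\newcommand{\mW}{\bm{W}}
\newcommand{\mY}{\bm{Y}}
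\newcommand{\mYt}{\widetilde{\bm{Y}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\wc}{\overset{W_2}{\longrightarrow}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\dmmse}{dmmse}
\DeclareMathOperator*{\plim}{plim}
\DeclareMathOperator*{\pliminf}{plim\,inf}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Optimality of Orthogonal Approximate Message Passing\\
for Spiked Matrix Models: A Proof by Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

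\begin{abstract}
We revisit the estimation of a rank-one matrix in additive rotationally
invariant noise. Dudeja, Liu and Ma proved that, for each fixed number of
iterations, an orthogonal approximate message passing (OAMP) algorithm has the
least asymptotic error among all methods that alternate between entrywise
functions and spectral functions of the data. We give a short, self-contained
proof of their theorem in its full generality. The vectors computed by OAMP and
by a competitor are placed in one Gram--Schmidt process. The signal then has
explicit projections onto three linear spaces, and each half of an OAMP
iteration says that two of these projections coincide. The proof invokes no
state evolution theorem and uses no lifted algorithms or optimization over
denoisers. It also shows that the excess error of a competitor equals its
squared distance from the OAMP estimate.
\end{abstract}

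\tableofcontents

\section{Introduction}

This paper concerns the \emph{spiked matrix model}, in which an unknown signal
$\xs\in\R^N$ is seen through the symmetric matrix
\begin{equation}\label{eq:model}
\mY=\frac{\theta}{N}\,\xs\xs^\T+\mW .
\end{equation}
Here $\theta\ge0$ is the strength of the signal and $\mW$ is noise. The
question is how well $\xs$ can be recovered, as $N\to\infty$, by an algorithm
that alternates a fixed number of times between matrix--vector products and
entrywise nonlinearities.

\paragraph*{Wigner Noise Model}
For Gaussian noise with independent entries, Celentano, Montanari and Wu
\cite{CMW} showed that the best first-order method is an approximate message
passing (AMP) algorithm. Montanari and Wu \cite{MW} found a simpler proof. They
rewrite a competitor as an AMP algorithm, orthonormalize the noise in its
iterates, and use state evolution \cite{Bol,BM} to bound the signal-to-noise
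ratio (SNR) of the resulting Gaussian channel.

\paragraph*{Rotationally Invariant Noise Model}
Suppose instead that $\mW$ has a general spectrum and uniformly random
eigenvectors. AMP algorithms for such matrices were developed in
\cite{OCW,Fan}, and Barbier et al.\ \cite{BCMS} observed that it pays to
multiply by a nonlinear function of $\mY$. Dudeja, Liu and Ma \cite{DLM}
identified the best algorithm of this kind, a version of orthogonal or vector
AMP \cite{MP,RSF}. The proof of their optimality theorem
\cite[Theorem~2]{DLM} has three stages.
\begin{itemize}
\item \emph{State evolution.} The dynamics of OAMP are derived, through
polynomial approximation, from a state evolution theorem for $\mW$ in
\cite{DSL}.
\item \emph{Lifting.} A competitor is simulated by an OAMP algorithm whose
iterates are indexed by sets of times. This is in turn approximated by a lifted
algorithm that multiplies by the first $D$ powers of $\mY$ at each step.
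\item \emph{Optimization.} The effective SNR of a lifted algorithm is computed,
greedy denoisers are shown to maximize it, and a variational argument handles
the limit $D\to\infty$.
\end{itemize}
We know of no other proof. The framework has since been carried over to
rectangular matrices in \cite{CLM}, where optimality is stated as a conjecture.

\paragraph*{Our Contributions}
The algorithm and its optimality are due to \cite{DLM}. We contribute a proof
that replaces all three stages by two short propositions and one induction.
\begin{itemize}
\item We run Gram--Schmidt modulo the signal on the vectors produced by
\emph{both} kinds of step. A new direction produced by a matrix step looks
Gaussian in the standard basis, and one produced by an entrywise step looks
like white noise in the eigenbasis of $\mY$. One elementary property of Haar
matrices gives both statements (Proposition~\ref{prop:extend}).
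\item This yields two channels, with SNRs $\gamma$ and $\rho$. The best linear
combination of all their outputs has error $1/(1+\gamma+\rho)$. The best
entrywise estimate from the first channel and the best spectral estimate from
the second are equally explicit (Proposition~\ref{prop:proj}). Equating the
linear estimate with each of the other two in turn gives the OAMP recursion and
its optimality together.
\item The conclusion is slightly stronger than in \cite{DLM}. The inequality
becomes a Pythagorean identity, and the nonlinearities need not be
differentiable (Theorem~\ref{thm:main}). The general state evolution theorem
\cite[Theorem~1]{DLM}, which we do not use, follows quickly from the same
construction.
\end{itemize}

\paragraph*{Related Work}
The closest argument is that of \cite{MW}, from which we take the idea of
orthonormalizing modulo the signal. Gram--Schmidt descriptions of OAMP appear
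in \cite{CLLMP}, and decompositions of a nonlinearity along earlier Gaussian
iterates are used in \cite{DSL,LM}. Our Haar lemma is the conditioning method
of \cite{Bol,BM}, in the form developed for orthogonal matrices in
\cite{RSF,Tak20}; see \cite{Lu} for revealing such a matrix one direction at a
time. For linear regression, Takeuchi \cite{Tak22} showed that the latest
message of Bayes-optimal OAMP is sufficient for the earlier ones; see also
\cite{LHK}. Our induction shows that it remains sufficient when the iterates of
any competitor are included. We write OAMP in the natural parameters of
expectation propagation \cite{Min,OW}, where the addition of precisions is a
familiar rule.

\paragraph*{Organization}
Section~\ref{sec:pre} fixes the assumptions and states three standard lemmas.
Section~\ref{sec:main} gives the algorithm and the theorem, and
Section~\ref{sec:proof} gives the proof. Appendix~\ref{app:pre} proves the
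lemmas, Appendix~\ref{app:param} checks that our form of the algorithm is the
one in \cite{DLM}, and Appendix~\ref{app:se} derives state evolution.

\paragraph*{Notation}
Bold symbols denote random vectors and matrices, one for each $N$. Functions,
scalar coefficients and lengths of lists are deterministic and do not depend on
$N$. Inner products in $\R^N$ are \emph{normalized}:
\[
\langle\vu,\vv\rangle=\vu^\T\vv/N,\qquad \|\vv\|^2=\langle\vv,\vv\rangle .
\]
The Euclidean norm in a fixed dimension is $|\cdot|$. Functions act on vectors
row by row, and on symmetric matrices through their eigenvalues. We write
$\mP_H$ for the orthogonal projector onto $H$, and $\chi(\Psi)=\int\Psi\,d\chi$
for a measure $\chi$. Limits of random quantities, written $\to$ or $\plim$,
are in probability as $N\to\infty$.

\section{Preliminaries}\label{sec:pre}

The three lemmas of this section are proved in Appendix~\ref{app:pre}.

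\subsection{Limits of High-Dimensional Vectors}

\begin{definition}
Call $h:\R^n\to\R$ a \emph{test function} if
$|h(v)-h(v')|\le C|v-v'|(1+|v|+|v'|)$ for some $C$. We write
$(\vv_1,\dots,\vv_n)\wc\mathsf V$, for a square-integrable random vector
$\mathsf V\in\R^n$, if
\[
\frac1N\sum_{i=1}^N h(v_1[i],\dots,v_n[i])\to\E\,h(\mathsf V)
\qquad\text{for every test function }h .
\]
We write $\vu\simeq\vv$ if $\|\vu-\vv\|\to0$, and $\vu\perp\vv$ if
$\langle\vu,\vv\rangle\to0$.
\end{definition}

Lipschitz functions preserve $\simeq$, and a product of two Lipschitz functions
is a test function. By Cauchy--Schwarz, a $W_2$ limit is unchanged when a
vector $\vv$ is replaced by $\vv'\simeq\vv$.

\begin{lemma}\label{lem:gauss}
Let $\vg\sim\mathcal N(\bm 0,\bm I_N)$ be independent of a $\sigma$-field
$\cF$, and let the other vectors and matrices below be $\cF$-measurable.
\begin{enumerate}[label=(\arabic*)]
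\item If $\bm M$ is symmetric and $\|\vv\|$, $\|\bm M\|_{\rm op}$ are bounded
in probability, then $\vg\perp\vv$ and
$\langle\vg,\bm M\vg\rangle-\Tr\bm M/N\to0$.
\item If $(\vv_1,\dots,\vv_n)\wc\mathsf V$, then
$(\vv_1,\dots,\vv_n,\vg)\wc(\mathsf V,\sZ)$, where $\sZ\sim\mathcal N(0,1)$ is
independent of $\mathsf V$.
\end{enumerate}
\end{lemma}

\subsection{Haar Matrices}

Let $H\subset\R^N$ be an $\cF$-measurable subspace. A random orthogonal matrix
$\mO$ is \emph{exposed on $H$ given $\cF$} if its restriction to $H$ is
$\cF$-measurable and, conditionally on $\cF$, its restriction to $H^\perp$ is a
uniformly random isometry onto $(\mO H)^\perp$. This holds if and only if
$\mO^\T$ is exposed on $\mO H$ given $\cF$.

\begin{lemma}\label{lem:haar}
Let $\mO$ be exposed on $H$ given $\cF$, with $\dim H$ bounded. Let $\ve$ be
$\cF$-measurable, with $\|\ve\|\to1$ and $\|\mP_H\ve\|\to0$. Then $\mO$ is
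exposed on $H+\R\ve$ given $\cF\vee\sigma(\mO\ve)$. Moreover, on an enlarged
probability space, $\mO\ve\simeq\vg$ for some
$\vg\sim\mathcal N(\bm 0,\bm I_N)$ independent of $\cF$.
\end{lemma}

\subsection{Signal and Noise Models}

Besides $\mY$, an algorithm may use side information $\va\in\R^{N\times k}$.
The following is \cite[Assumption~1]{DLM}.

\begin{assumption}\label{as:model}
We have $(\xs;\va)\wc(\Xs;\sA)$ with $\E\Xs^2=1$. The noise is
$\mW=\bm U\bm\Lambda\bm U^\T$, where $\bm U$ is Haar orthogonal and independent
of $(\xs;\va)$, and $\bm\Lambda$ is deterministic and diagonal. The diagonal
entries of $\bm\Lambda$ are bounded uniformly in $N$. Their empirical law
converges weakly to a compactly supported law $\mu$ whose density, also written
$\mu(\lambda)$, is H\"older continuous on $\R$.
\end{assumption}

In particular $\|\mY\|_{\rm op}\le K$ with probability tending to one, for some
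constant $K$. So multiplication by $\Psi(\mY)$ preserves $\simeq$ for every
continuous $\Psi:\R\to\R$.

\subsection{Spectral Measure in the Signal Direction}

Let $G_\chi(z)=\int(z-\lambda)^{-1}\chi(d\lambda)$ be the Stieltjes transform
of $\chi$. We use the classical Plemelj--Privalov theorem
\cite[Chapter~2]{Mus}: for a compactly supported H\"older density $\mu$, the
function $G_\mu$ extends continuously to the closed upper half-plane, with
boundary values $\pi\mathcal H_\mu(\lambda)-i\pi\mu(\lambda)$. Here
$\mathcal H_\mu(\lambda)=\pi^{-1}\,\mathrm{p.v.}\!\int\mu(t)\,dt/(\lambda-t)$.
Hence
\[
\phi(\lambda):=|1-\theta G_\mu(\lambda+i0)|^2
=(1-\pi\theta\mathcal H_\mu(\lambda))^2+\pi^2\theta^2\mu(\lambda)^2
\]
is continuous and nonnegative on $\R$. The next lemma is a form of
\cite[Lemma~1]{DLM} in which outlying eigenvalues need no separate treatment.

\begin{lemma}\label{lem:rmt}
There is a compactly supported probability measure $\nu$ with
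$\phi\,d\nu=d\mu$ such that, for every continuous $\Psi$,
\[
\langle\xs,\Psi(\mY)\xs\rangle\to\nu(\Psi),\qquad
\Tr\Psi(\mY)/N\to\mu(\Psi).
\]
\end{lemma}

Define
\[
\xi_\rho=\frac1{\phi+\rho},\quad \ell(\rho)=\mu(\xi_\rho)\quad\text{for }\rho>0,
\qquad\qquad \xi_0=0,\quad\ell(0)=1 .
\]
Since $\phi\,d\nu=d\mu$, we have
\begin{equation}\label{eq:ell}
1-\rho\,\nu(\xi_\rho)=\ell(\rho)>0\qquad\text{for all }\rho\ge0 .
\end{equation}

\subsection{Gaussian Channels}

For $\gamma\ge0$ let $\sS_\gamma=\gamma\Xs+\sqrt\gamma\,\sZ$, where
$\sZ\sim\mathcal N(0,1)$ is independent of $(\Xs;\sA)$. The posterior mean and
its error are
\[
\eta_\gamma(s;a)=\E[\Xs\mid\sS_\gamma=s,\ \sA=a],\qquad
m(\gamma)=\E\big(\Xs-\eta_\gamma(\sS_\gamma;\sA)\big)^2,
\]
with $\eta_0(s;a)=\E[\Xs\mid\sA=a]$ for all $s$. If $m(0)>0$, then
$m(\gamma)>0$ for all $\gamma$. Indeed, the Gaussian likelihood is positive, so
the law of $\Xs$ given $(\sS_\gamma,\sA)$ is a point mass only when its law
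given $\sA$ is. Our second assumption is \cite[Assumption~2]{DLM} without its
differentiability requirement.

\begin{assumption}\label{as:lip}
For every $\gamma\ge0$, the function $\eta_\gamma$ is Lipschitz.
\end{assumption}

\section{Main Results}\label{sec:main}

\subsection{The Optimal OAMP Algorithm}

Suppose $m(0)>0$. Starting from $\gamma_0=0$ and $\vs_0=\bm0$, the optimal OAMP
algorithm computes
\begin{subequations}\label{eq:oamp}
\begin{align}
\rho_t&=\frac1{m(\gamma_{t-1})}-1-\gamma_{t-1},&
\vu_t&=\frac{\eta_{\gamma_{t-1}}(\vs_{t-1};\va)}{m(\gamma_{t-1})}-\vs_{t-1},
\label{eq:oamp-a}\\
\gamma_t&=\frac1{\ell(\rho_t)}-1-\rho_t,&
\vs_t&=\frac{\xi_{\rho_t}(\mY)\,\vu_t}{\ell(\rho_t)}-\vu_t,
\label{eq:oamp-b}
\end{align}
\end{subequations}
and returns $\widehat\vx_t=\eta_{\gamma_t}(\vs_t;\va)$. The proof will show
that $\rho_t$ and $\gamma_t$ are nonnegative and nondecreasing, so the
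recursion is well defined. If $m(0)=0$, the side information determines the
signal, and we put $\gamma_t=0$ and $\vs_t=\bm0$ for all $t$.

This is the algorithm of \cite[Section~3.2]{DLM} with rescaled iterates. In the
notation used there, $\omega_t=\gamma_t/(1+\gamma_t)$ and
$\vs_t=\sqrt{\gamma_t(1+\gamma_t)}\,\vx_t$; see Appendix~\ref{app:param}.

\subsection{The Optimality Result}

\begin{definition}[Iterative algorithms]\label{def:alg}
An \emph{iterative algorithm} has iterates and estimates
\[
\vr_t=\Psi_t(\mY)\,f_t(\vr_1,\dots,\vr_{t-1};\va)+g_t(\vr_1,\dots,\vr_{t-1};\va),
\qquad \widehat\vr_t=\psi_t(\vr_1,\dots,\vr_t;\va)
\]
for $t\ge1$, where $\Psi_t$ is continuous and $f_t,g_t,\psi_t$ are Lipschitz.
\end{definition}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:model} and~\ref{as:lip}, for every iterative
algorithm and every $t\ge1$,
\begin{equation}\label{eq:pyth}
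\|\widehat\vx_t-\xs\|^2\to m(\gamma_t)
\qquad\text{and}\qquad
\|\widehat\vr_t-\xs\|^2-\|\widehat\vr_t-\widehat\vx_t\|^2\to m(\gamma_t).
\end{equation}
In particular,
\[
\pliminf_{N\to\infty}\|\widehat\vr_t-\xs\|^2\ \ge\
\plim_{N\to\infty}\|\widehat\vx_t-\xs\|^2 .
\]
\end{theorem}

The last inequality is \cite[Theorem~2]{DLM}. By \eqref{eq:pyth}, a competitor
attains the optimal error exactly when $\widehat\vr_t\simeq\widehat\vx_t$.

\section{Proof of the Optimality Result (Theorem~\ref{thm:main})}
\label{sec:proof}

\paragraph*{A Hidden Rotation}
Given $(\xs,\va,\mW)$, draw $\mO$ uniformly from the orthogonal matrices that
fix $\xs$, and set
\[
\mYt=\mO\mY\mO^\T=\frac\theta N\,\xs\xs^\T+\mO\mW\mO^\T,
\qquad\text{so that}\qquad \mO\,\Psi(\mY)=\Psi(\mYt)\,\mO .
\]
Given $(\xs,\va,\mO)$, the matrix $\mO\mW\mO^\T$ has the law of $\mW$. Thus
$\mYt$ and $\mO$ are independent given $(\xs,\va)$, and $\mO$ is exposed on
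$\R\xs$ given $\sigma(\xs,\va,\mYt)$.

\paragraph*{Frames}
We record the state of the Gram--Schmidt process in two finite lists of
vectors,
\[
\vy_i=b_i\,\xs+\vz_i,\qquad\qquad \vw_j=c_j\,\xs+\vq_j,
\]
where $b_i,c_j$ are constants. The lists generate three linear spaces, by
linear, entrywise and spectral operations respectively:
\begin{align*}
\cV&=\{\vv:\ \vv\simeq\text{a linear combination of the $\vy_i$ and the $\vw_j$}\},\\
\cE&=\{\vv:\ \vv\simeq h((\vy_i)_i;\va)\text{ with $h$ Lipschitz}\},\\
\cS&=\{\vv:\ \vv\simeq\textstyle\sum_j\Phi_j(\mY)\,\vw_j\text{ with $\Phi_j$ continuous}\}.
\end{align*}
A Lipschitz function of $\va$ and of vectors in $\cE$ lies in $\cE$. The space
$\cS$ is closed under multiplication by continuous functions of $\mY$.

\begin{definition}\label{def:frame}
The two lists form a \emph{frame} if the following hold.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} The Gram matrix of $\xs,(\vz_i)_i,(\vq_j)_j$ tends to the
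identity, and $\cV\subset\cE\cap\cS$.
\item\label{F2} $(\xs,(\vz_i)_i;\va)\wc(\Xs,(\sZ_i)_i;\sA)$, where the $\sZ_i$
are i.i.d.\ $\mathcal N(0,1)$ and independent of $(\Xs;\sA)$.
\item\label{F3} For continuous $\Psi$, we have $\vq_j\perp\Psi(\mY)\xs$ and
$\langle\vq_j,\Psi(\mY)\vq_{j'}\rangle\to\delta_{jj'}\,\mu(\Psi)$.
\item\label{F4} $\mO$ is exposed on $H=\Span(\xs,(\vz_i)_i,(\vq_j)_j)$ given a
$\sigma$-field $\cF$ for which $\xs$, $\va$, $\mYt$ and both lists are
measurable.
\end{enumerate}
\end{definition}

The empty lists form a frame. In any frame, the inner product of two vectors of
$\cE+\R\xs$ converges to a constant, by \ref{F2}. The same holds in
$\cS+\R\xs$, by \ref{F3} and Lemma~\ref{lem:rmt}.

\paragraph*{Three Projections}
Each list is a channel carrying $\xs$. We summarize it by its SNR and a
weighted sum of its outputs:
\[
\gamma=\sum_i b_i^2,\quad \vs=\sum_i b_i\,\vy_i,\qquad\qquad
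\rho=\sum_j c_j^2,\quad \vu=\sum_j c_j\,\vw_j .
\]
For $\cC\in\{\cV,\cE,\cS\}$, call $\vp\in\cC$ the \emph{projection} of $\xs$
onto $\cC$ if $\xs-\vp\perp\vv$ for all $\vv\in\cC$. It is unique up to
$\simeq$, because the difference of two projections is asymptotically
orthogonal to itself. Its \emph{error} is
$\plim\|\xs-\vp\|^2=1-\plim\langle\xs,\vp\rangle$.

\begin{proposition}\label{prop:proj}
In every frame, the projections of $\xs$ and their errors are as follows.
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{c|l|c}
\text{space}&\text{projection}&\text{error}\\\hline
\cV&\vp_\cV=(\vs+\vu)/(1+\gamma+\rho)&1/(1+\gamma+\rho)\\
\cE&\vp_\cE=\eta_\gamma(\vs;\va)&m(\gamma)\\
\cS&\vp_\cS=\xi_\rho(\mY)\,\vu&\ell(\rho)
\end{array}
\]
\end{proposition}

\begin{proof}
\emph{The space $\cV$.} We have
\[
(1+\gamma+\rho)(\xs-\vp_\cV)=\xs-\sum_i b_i\vz_i-\sum_j c_j\vq_j .
\]
By \ref{F1}, the inner products of the right side with $\vy_i$, $\vw_j$ and
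$\xs$ tend to $b_i-b_i=0$, $c_j-c_j=0$ and $1$.

\emph{The space $\cE$.} By \ref{F2}, the list $(\vy_i)_i$ has limit
$\mathsf Y=b\,\Xs+(\sZ_i)_i$, where $b=(b_i)_i$. The limit $b^\T\mathsf Y$ of
$\vs$ is a copy of the channel $\sS_\gamma$. The component of $\mathsf Y$
orthogonal to $b$ is independent of $(\Xs,\sA,b^\T\mathsf Y)$. Hence
$\eta_\gamma(b^\T\mathsf Y;\sA)=\E[\Xs\mid\mathsf Y,\sA]$. The residual of this
conditional mean is orthogonal to $h(\mathsf Y;\sA)$ for every Lipschitz $h$,
and has second moment $m(\gamma)$.

\emph{The space $\cS$.} Since $\vu=\rho\,\xs+\sum_jc_j\vq_j$, property \ref{F3}
and Lemma~\ref{lem:rmt} give
\[
\langle\xs-\vp_\cS,\Phi(\mY)\vw_j\rangle\to
c_j\big[\nu(\Phi)-\rho\,\nu(\xi_\rho\Phi)-\mu(\xi_\rho\Phi)\big]
=c_j\,\nu\big([1-(\rho+\phi)\xi_\rho]\,\Phi\big).
\]
This vanishes by the definition of $\xi_\rho$ if $\rho>0$, and because $c_j=0$
if $\rho=0$. The error is $1-\rho\,\nu(\xi_\rho)=\ell(\rho)$, by
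\eqref{eq:ell}.
\end{proof}

\paragraph*{Extending a Frame}
The next proposition is one step of Gram--Schmidt. A vector computed from one
list is absorbed into the \emph{other} list.

\begin{proposition}\label{prop:extend}
Assume $m(0)>0$, and consider a frame.
\begin{enumerate}[label=(\alph*)]
\item If $\vv\in\cE$, then appending at most one vector to $(\vw_j)_j$ gives a
frame with $\vv\in\cV$.
\item If $\vv\in\cS$, then appending at most one vector to $(\vy_i)_i$ gives a
frame with $\vv\in\cV$.
\end{enumerate}
\end{proposition}

\begin{proof}
We may assume that $\vv$ is exactly $h((\vy_i)_i;\va)$ in case (a), and exactly
$\sum_j\Phi_j(\mY)\vw_j$ in case (b). By \ref{F4}, $\vv$ is then
$\cF$-measurable in case (a), while $\mO\vv=\sum_j\Phi_j(\mYt)\mO\vw_j$ is
$\cF$-measurable in case (b). Subtract from $\vv$ the vector
\[
\sum_i\big(\plim\langle\vv,\vz_i\rangle\big)\,\vy_i
+\sum_j\big(\plim\langle\vv,\vq_j\rangle\big)\,\vw_j\ \in\ \cV .
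\]
This preserves the hypothesis and the measurability, and does not affect the
conclusion. By \ref{F1}, we now have $\vv\perp\vz_i$ and $\vv\perp\vq_j$ for
all $i,j$. Let
\[
\alpha=\plim\langle\vv,\xs\rangle,\qquad \sigma=\plim\|\vv-\alpha\xs\| .
\]
Suppose $\sigma=0$, so that $\vv\simeq\alpha\xs$. The errors in
Proposition~\ref{prop:proj} are positive, so $\xs\notin\cE\cup\cS$. Hence
$\alpha=0$ and $\vv\simeq\bm0$, and there is nothing to append.

Suppose $\sigma>0$. Put $\ve=(\vv-\alpha\xs)/\sigma$, and append
$\vv/\sigma=(\alpha/\sigma)\,\xs+\ve$ to the stated list. This vector lies in
one of $\cE,\cS$ by hypothesis, and in the other because it is now a generator.
Also $\|\ve\|\to1$ and $\ve\perp\xs,\vz_i,\vq_j$. So \ref{F1} persists. Since
the Gram matrix of the vectors spanning $H$ tends to the identity, we also get
$\|\mP_H\ve\|\to0$.

In case (a), $\ve$ is the new $\vq$, and \ref{F2} is unaffected.
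Lemma~\ref{lem:haar} gives \ref{F4} for the new lists, and $\mO\ve\simeq\vg$
with $\vg$ independent of $\cF$. Let $\vv'$ be $\xs$ or an old $\vq_j$, so that
$\Psi(\mYt)\mO\vv'$ is $\cF$-measurable. By Lemmas~\ref{lem:gauss}(1)
and~\ref{lem:rmt},
\[
\langle\ve,\Psi(\mY)\vv'\rangle=\langle\mO\ve,\Psi(\mYt)\mO\vv'\rangle\to0,
\qquad
\langle\ve,\Psi(\mY)\ve\rangle=\langle\mO\ve,\Psi(\mYt)\mO\ve\rangle\to\mu(\Psi).
\]
This is \ref{F3}.

In case (b), $\ve$ is the new $\vz$, and \ref{F3} is unaffected. Apply
Lemma~\ref{lem:haar} to the matrix $\mO^\T$, the subspace $\mO H$ and the
$\cF$-measurable vector $\mO\ve$. It gives \ref{F4} for the new lists, and
$\ve\simeq\vg$ with $\vg$ independent of $\cF$. Now Lemma~\ref{lem:gauss}(2)
gives \ref{F2}.
\end{proof}

\paragraph*{Running Both Algorithms in One Frame}
At each half-step we absorb the competitor's new vector together with the best
available estimate.

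\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $m(0)=0$, then $\widehat\vx_t\simeq\xs$, and \eqref{eq:pyth} holds because
$\|\widehat\vr_t\|$ is bounded in probability. So assume $m(0)>0$. We show by
induction on $t\ge0$ that there is a frame with
\begin{equation}\label{eq:induction}
\gamma=\gamma_t,\qquad \vs\simeq\vs_t,\qquad \vr_1,\dots,\vr_t\in\cE .
\end{equation}
For $t=0$ take the empty frame. Now start from a frame for $t-1$.

\emph{Entrywise half-step.} The vectors $\vf=f_t(\vr_1,\dots,\vr_{t-1};\va)$
and $\vp_\cE$ lie in $\cE$. Use Proposition~\ref{prop:extend}(a) twice to put
both in $\cV$. This does not change $\cE$, $\gamma$, $\vs$ or $\vp_\cE$. Since
$\vp_\cE\in\cV\subset\cE$, the vector $\vp_\cE$ is also the projection onto
$\cV$. So Proposition~\ref{prop:proj} gives
\[
\frac1{1+\gamma+\rho}=m(\gamma),\qquad
\frac{\vs+\vu}{1+\gamma+\rho}\simeq\eta_\gamma(\vs;\va).
\]
By \eqref{eq:oamp-a}, this says that $\rho=\rho_t$ and $\vu\simeq\vu_t$.

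\emph{Spectral half-step.} Now $\vf\in\cV\subset\cS$, so $\Psi_t(\mY)\vf$ and
$\vp_\cS$ lie in $\cS$. Use Proposition~\ref{prop:extend}(b) twice to put both
in $\cV$. This does not change $\cS$, $\rho$, $\vu$ or $\vp_\cS$. Since
$\vp_\cS\in\cV\subset\cS$, the vector $\vp_\cS$ is also the projection onto
$\cV$. So
\[
\frac1{1+\gamma+\rho}=\ell(\rho),\qquad
\frac{\vs+\vu}{1+\gamma+\rho}\simeq\xi_\rho(\mY)\,\vu .
\]
By \eqref{eq:oamp-b}, this says that $\gamma=\gamma_t$ and $\vs\simeq\vs_t$.
The space $\cE$ has only grown, and it now contains $\Psi_t(\mY)\vf$ because
$\cV\subset\cE$. Hence $\vr_t\in\cE$, which proves \eqref{eq:induction}. As the
lists only grow, $\rho_t$ and $\gamma_t$ are nonnegative and nondecreasing.

In the frame \eqref{eq:induction}, $\widehat\vx_t\simeq\vp_\cE$ is the
projection of $\xs$ onto $\cE$, with error $m(\gamma_t)$, and
$\widehat\vr_t\in\cE$. Therefore
$\xs-\widehat\vx_t\perp\widehat\vr_t-\widehat\vx_t$, and expanding
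$\|\widehat\vr_t-\xs\|^2$ gives \eqref{eq:pyth}.
\end{proof}

\begin{remark}
Any fixed number of vectors can be absorbed in a half-step. The theorem
therefore holds, with the same proof, for competitors that compute several
matrix--vector products in parallel at each iteration.
\end{remark}

\section{Conclusion and Future Work}

The OAMP estimate is optimal because it is the projection of the signal onto a
space that also contains the competitor's estimate. The argument uses the
rank-one structure to describe each channel by a single number. It would be
natural to try frames with matrix-valued SNRs for signals of higher rank, and a
pair of frames for the rectangular conjecture of \cite{CLM}. Like \cite{DLM},
we treat only a fixed number of iterations, without spectral initialization.

\appendix

\section{Preliminary Results}\label{app:pre}

\subsection{Gaussian Vectors and Haar Matrices}

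\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Both parts follow from Chebyshev's inequality conditionally on $\cF$. In (1),
the conditional means are $0$ and $\Tr\bm M/N$, and the conditional variances
are $\|\vv\|^2/N$ and at most $2\|\bm M\|_{\rm op}^2/N$. For (2), let $h$ be a
test function on $\R^{n+1}$. Then $\bar h(v)=\E\,h(v,\sZ)$ is a test function,
so the conditional mean of the empirical average of $h$ tends to
$\E\,\bar h(\mathsf V)=\E\,h(\mathsf V,\sZ)$. Also
$\E(h(v,\sZ)-h(v,0))^2\le C'(1+|v|^2)$, so its conditional variance is at most
$C'(1+\sum_j\|\vv_j\|^2)/N\to0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:haar}]
Condition on $\cF$ and put $\ve'=\ve-\mP_H\ve$. If $\ve'=\bm0$, an event of
vanishing probability, the first claim is trivial. Otherwise choose an
orthonormal basis of $H^\perp$ that begins with $\ve'/\|\ve'\|$. Its image
under $\mO$ is a uniformly random orthonormal basis of $(\mO H)^\perp$. Given
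the first image vector, the others form a uniformly random orthonormal basis of
its complement in $(\mO H)^\perp$. This is the first claim.

The first image vector is uniform on the unit sphere of $(\mO H)^\perp$. It can
therefore be realized as $\vg'/\|\vg'\|$, where $\vg'=\vg-\mP_{\mO H}\vg$ and
$\vg\sim\mathcal N(\bm0,\bm I_N)$ is independent of $\cF$. Since
$\E\|\vg-\vg'\|^2=\E\dim H/N\to0$, while $\|\vg\|\to1$ and $\|\ve'\|\to1$, we
get $\mO\ve\simeq\mO\ve'=\|\ve'\|\,\vg'/\|\vg'\|\simeq\vg$.
\end{proof}

\subsection{Random Matrix Theory}

The first step below is the usual resolvent computation for spiked models
\cite{BGN,DLM}.

\begin{proof}[Proof of Lemma~\ref{lem:rmt}]
The limit of the trace holds because the eigenvalues of $\mY$ and $\mW$
interlace. Let $\nu$ be the spectral measure, at the constant function $1$, of
the bounded self-adjoint operator
$h(\lambda)\mapsto\lambda h(\lambda)+\theta\int h\,d\mu$ on $L^2(\mu)$. For
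$z\notin\R$, the Sherman--Morrison formula applied to this operator and to
$\mY$ gives
\begin{equation}\label{eq:SM}
G_\nu(z)=\frac{G_\mu(z)}{1-\theta G_\mu(z)},\qquad
\langle\xs,(z-\mY)^{-1}\xs\rangle=\frac{R_N}{1-\theta R_N},
\end{equation}
where $R_N=\langle\xs,(z-\mW)^{-1}\xs\rangle$. Note that
$1-\theta G_\mu(z)\ne0$, as $\Im G_\mu(z)\neq0$. Lemma~\ref{lem:haar} with
$H=\{0\}$ gives $\bm U^\T\xs\simeq\vg$. So $R_N\to G_\mu(z)$, by
Lemma~\ref{lem:gauss}(1) applied to the real and imaginary parts of
$(z-\bm\Lambda)^{-1}$. This proves $\langle\xs,\Psi(\mY)\xs\rangle\to\nu(\Psi)$
for $\Psi(\lambda)=(z-\lambda)^{-1}$. These functions span a dense subspace of
the continuous functions on any compact interval, so the limit holds for all
continuous $\Psi$.

Let $\mu_\epsilon$ and $\nu_\epsilon$ be the convolutions of $\mu$ and $\nu$
with the Cauchy law of scale $\epsilon$. Their densities are
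$-\pi^{-1}\Im G_\mu(\lambda+i\epsilon)$ and
$-\pi^{-1}\Im G_\nu(\lambda+i\epsilon)$. Taking imaginary parts in the first
identity of \eqref{eq:SM} gives
\[
|1-\theta G_\mu(\lambda+i\epsilon)|^2\,\nu_\epsilon(d\lambda)=\mu_\epsilon(d\lambda).
\]
As $\epsilon\downarrow0$, the first factor tends to $\phi$ uniformly on compact
sets, by the Plemelj--Privalov theorem. Also $\nu_\epsilon\to\nu$ and
$\mu_\epsilon\to\mu$ weakly. Testing against compactly supported continuous
functions gives $\phi\,d\nu=d\mu$.
\end{proof}

\section{Equivalence of the Two Forms of Optimal OAMP}\label{app:param}

When $m(0)=0$, the algorithm of \cite{DLM} returns $\eta_0(\bm0;\va)$, as ours
does. When $m(0)=1$ it returns $\bm0$. In that case $\E[\Xs\mid\sA]=0$ and
\eqref{eq:oamp} gives $\rho_t=\gamma_t=0$, so $\widehat\vx_t\simeq\bm0$. Assume
from now on that $0<m(0)<1$.

\paragraph*{The Original Form}
For $\omega\in[0,1)$ let $\sX=\sqrt\omega\,\Xs+\sqrt{1-\omega}\,\sZ$, and
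define
\[
\varphi(x;a|\omega)=\E[\Xs\mid\sX=x,\sA=a],\qquad
\beta=\frac{\E[\sZ\,\varphi(\sX;\sA|\omega)]}{\sqrt{1-\omega}},\qquad
\bar\varphi(x;a|\omega)=\frac{\varphi(x;a|\omega)-\beta x}{1-\beta\sqrt\omega}.
\]
Let $\dmmse(\omega)$ be the least value of $\E(\Xs-f(\sX;\sA))^2$ over
square-integrable $f$ with $\E[\sZ f(\sX;\sA)]=0$. Starting from $\omega_0=0$,
the algorithm of \cite{DLM} sets
\begin{gather*}
\rho_t=\frac1{\dmmse(\omega_{t-1})}-1,\qquad
\omega_t=1-\frac{\mu(\xi_{\rho_t})}{\mu(\phi\,\xi_{\rho_t})},\qquad
\Psi_\star(\,\cdot\,;\rho_t)=1-\frac{\phi\,\xi_{\rho_t}}{\mu(\phi\,\xi_{\rho_t})},\\
\vx_t=\frac1{\sqrt{\omega_t}}\Big(1+\frac1{\rho_t}\Big)\,
\Psi_\star(\mY;\rho_t)\,\bar\varphi(\vx_{t-1};\va|\omega_{t-1}),
\end{gather*}
and returns $\varphi(\vx_t;\va|\omega_t)$.

\paragraph*{The Entrywise Step}
Put $\gamma=\omega/(1-\omega)$, $\kappa=\sqrt\omega/(1-\omega)$, $m=m(\gamma)$
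and $\rho=1/m-1-\gamma$. Then $\kappa\sX=\sS_\gamma$, so
$\varphi(x;a|\omega)=\eta_\gamma(\kappa x;a)$. The linear estimator
$\sS_\gamma/(1+\gamma)$ has error $1/(1+\gamma)$, so $\rho\ge0$ and
$1-\gamma m=(1+\rho)m>0$. From $\E[\sX\varphi]=\sqrt\omega$ and
$\E[\Xs\varphi]=1-m$ we get $\beta=\kappa m$. Hence
\begin{equation}\label{eq:barphi}
\bar\varphi(x;a|\omega)
=\frac1{1+\rho}\Big(\frac{\eta_\gamma(\kappa x;a)}{m}-\kappa x\Big).
\end{equation}
If $\E[\sZ f]=0$ and $f$ has error $d$, then the estimator
$(1-\gamma m)f+m\sS_\gamma$ has error $(1-\gamma m)^2d+\gamma m^2$. This is at
least $m$. Equality holds for $f=\bar\varphi$, which satisfies the constraint
and turns the estimator into $\varphi$. Solving for $d$ gives the identity of
\cite{MP},
\begin{equation}\label{eq:dmmse}
\dmmse(\omega)=\frac{m}{1-\gamma m}=\frac1{1+\rho}.
\end{equation}

\paragraph*{The Matrix Step}
Let $\kappa_t=\sqrt{\omega_t}/(1-\omega_t)$. Suppose that
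$\omega_{t-1}=\gamma_{t-1}/(1+\gamma_{t-1})$ and
$\kappa_{t-1}\vx_{t-1}=\vs_{t-1}$, as is the case for $t=1$. By
\eqref{eq:dmmse}, the two definitions of $\rho_t$ agree. By \eqref{eq:barphi},
$\bar\varphi(\vx_{t-1};\va|\omega_{t-1})=\vu_t/(1+\rho_t)$. Next,
$\phi\,\xi_{\rho_t}=1-\rho_t\xi_{\rho_t}$ has $\mu$-integral
$1-\rho_t\ell(\rho_t)=(1+\gamma_t)\ell(\rho_t)$. Therefore
\[
\omega_t=\frac{\gamma_t}{1+\gamma_t},\qquad
\Psi_\star(\,\cdot\,;\rho_t)
=\frac{\rho_t}{1+\gamma_t}\Big(\frac{\xi_{\rho_t}}{\ell(\rho_t)}-1\Big).
\]
Substituting into the update gives $\kappa_t\vx_t=\vs_t$, and so
$\varphi(\vx_t;\va|\omega_t)=\widehat\vx_t$.

It remains to justify the divisions by $\rho_t$ and $\sqrt{\omega_t}$. We have
$\rho_t\ge\rho_1=1/m(0)-1>0$. Since $\nu(\phi)=1$, Jensen's inequality gives
$\ell(\rho_t)=\nu(\phi/(\phi+\rho_t))\le1/(1+\rho_t)$. Equality requires
$\phi=1$ $\nu$-almost everywhere, hence $\nu=\mu$, hence $\theta=0$ by
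\eqref{eq:SM}. So $\omega_t>0$ whenever $\theta>0$. If $\theta=0$, then
$\omega_t=0$ and the normalization of $\vx_t$ is undefined. The output
$\varphi(\,\cdot\,;\va|0)$ then does not involve $\vx_t$, and it still equals
$\widehat\vx_t$.

\section{State Evolution for OAMP Algorithms}\label{app:se}

This appendix is not needed for Theorem~\ref{thm:main}. It shows that frames
also give the other theorem of \cite{DLM}. Consider iterates
\[
\vx_t=\Psi_t(\mY)\vf_t,\qquad \vf_t=f_t(\vx_1,\dots,\vx_{t-1};\va),
\]
with $\Psi_t$ continuous and $f_t$ Lipschitz and continuously differentiable.
Define recursively
\[
\mathsf F_t=f_t(\sX_1,\dots,\sX_{t-1};\sA),\qquad
\alpha_t=\E[\Xs\mathsf F_t],\qquad \beta_t=\alpha_t\,\nu(\Psi_t),\qquad
\sX_t=\beta_t\Xs+\mathsf G_t .
\]
Here $(\mathsf G_t)_t$ is a centered Gaussian process, independent of
$(\Xs;\sA)$, with
\[
\E[\mathsf G_\tau\mathsf G_t]
=\alpha_\tau\alpha_t\Cov_\nu(\Psi_\tau,\Psi_t)
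+(\E[\mathsf F_\tau\mathsf F_t]-\alpha_\tau\alpha_t)\Cov_\mu(\Psi_\tau,\Psi_t).
\]

\begin{theorem}[{\cite[Theorem~1]{DLM}}]
Let Assumption~\ref{as:model} hold. Suppose that, for every $t$,
$\mu(\Psi_t)=0$ and $\E[\partial_\tau f_t(\sX_1,\dots,\sX_{t-1};\sA)]=0$ for
all $\tau<t$. Then
$(\xs,\vx_1,\dots,\vx_t;\va)\wc(\Xs,\sX_1,\dots,\sX_t;\sA)$ for every $t$.
\end{theorem}

\begin{proof}
Here it does not matter which vectors can be computed without knowing $\xs$. We
therefore use frames with all $b_i=c_j=0$, and add $\xs$ to the generators of
each of $\cV$, $\cE$ and $\cS$. Inner products within $\cE$ and within $\cS$
still converge. Proposition~\ref{prop:extend} holds for these frames with the
same proof, except that we also subtract $\alpha\xs\in\cV$ from $\vv$. Then
$\alpha=0$ automatically, so Proposition~\ref{prop:proj},
Assumption~\ref{as:lip} and the condition $m(0)>0$ are not used.

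Assume by induction that the conclusion holds at time $t-1$, and that there is a
frame in which, for all $\tau<t$ and some constants $K_{\tau j},L_{\tau i}$,
\begin{equation}\label{eq:se-ind}
\vf_\tau\simeq\alpha_\tau\xs+\sum_jK_{\tau j}\,\vq_j,\qquad
\vx_\tau\simeq\beta_\tau\xs+\sum_iL_{\tau i}\,\vz_i .
\end{equation}
The vector $\vf_t$ lies in $\cE$; put it in $\cV$. By \ref{F2} and Gaussian
integration by parts,
\[
\langle\vf_t,\xs\rangle\to\alpha_t,\qquad
\langle\vf_t,\vz_i\rangle\to
\sum_{\tau<t}L_{\tau i}\,\E[\partial_\tau f_t(\sX_1,\dots,\sX_{t-1};\sA)]=0 .
\]
By \ref{F1}, $\vf_t$ has the form \eqref{eq:se-ind}, and
$\sum_jK_{\tau j}K_{tj}=\E[\mathsf F_\tau\mathsf F_t]-\alpha_\tau\alpha_t$ for
$\tau\le t$. Next, $\vx_t$ lies in $\cS$; put it in $\cV$. By \ref{F3} and
Lemma~\ref{lem:rmt}, $\langle\vx_t,\xs\rangle\to\beta_t$ and
$\langle\vx_t,\vq_j\rangle\to K_{tj}\,\mu(\Psi_t)=0$. So $\vx_t$ also has the
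form \eqref{eq:se-ind}. For the same reasons, for $\tau\le t$,
\[
\beta_\tau\beta_t+\sum_iL_{\tau i}L_{ti}
=\plim\langle\vf_\tau,(\Psi_\tau\Psi_t)(\mY)\,\vf_t\rangle
=\alpha_\tau\alpha_t\,\nu(\Psi_\tau\Psi_t)
+\mu(\Psi_\tau\Psi_t)\sum_jK_{\tau j}K_{tj}.
\]
Thus $\sum_iL_{\tau i}L_{ti}=\E[\mathsf G_\tau\mathsf G_t]$, and \ref{F2} gives
the conclusion at time $t$.
\end{proof}

\end{document}
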